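# Exact Limits of Learning from Imperfect Observations under Prior Ignorance: the Case of an Arbitrary Emission Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider independent draws from an unknown distribution, seen only through a known observational mechanism that has a density. When is there a set of priors that is vacuous about a bounded quantity and still learns it by Bayes rule? We give a necessary and sufficient condition, *refutability*: each extreme value of the quantity must be approached by hypotheses that, in the limit, a single observation can contradict. If the condition fails, then for every vacuous set of priors there is a true distribution under which one posterior bound stays at a wrong extreme forever. If it holds, one vacuous set of priors learns the quantity at every distribution where the quantity depends continuously on the law of the observations. For emission densities that are continuous and vanish at infinity in the hidden variable, we construct a single convex set of priors that learns every law of the observations, with no tail assumption, and tolerates a small fraction of arbitrarily altered data. If the density is also positive, this set is vacuous about all refutable quantities at once. For normal errors on the real line and a compactly supported truth, it learns the law of the observations at rate $\log N/\sqrt N$.

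**Keywords.** Prior Near-Ignorance, Imperfect Observational Mechanism, Vacuous Predictive Probabilities, Posterior Consistency, Deconvolution.

## 1 Introduction

Consider a process that produces *ideal symbols*, and an instrument that turns each of them, with errors, into an *actual symbol*. Can an observer who starts from ignorance learn about the process? Without errors, Walley's imprecise Dirichlet model (IDM) [17, 18] shows that this is possible. Piatti, Zaffalon and Trojani [13] discovered that the IDM stays vacuous forever once every mistake has positive probability. They closed their paper by asking whether learning from imperfect observations under prior ignorance is possible at all.

The known answers are partial. With Hutter, the same authors gave a sufficient condition for failure, valid for any near-ignorance set of priors on a finite ideal alphabet [14]. They suggested giving up near-ignorance, a route taken for example in [10]. Benavoli and Zaffalon [3] studied conjugate sets of priors in one-parameter exponential families, and tied learning from imperfect observations to the priors being supported on the whole real line. Translation-invariant sets of priors for a normal mean go back to Pericchi and Walley [11]. The imprecise Dirichlet process [2] is nonparametric, but it is designed for perfect observations. To our knowledge, no result decides, for a general mechanism and a general quantity, whether *some* set of priors is ignorant and learns.

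We solve this problem for every known mechanism with an emission density, on arbitrary standard Borel alphabets, and for every bounded quantity that depends continuously on the law of the actual symbols. The answer, Theorem 1, is that the two extreme values of the quantity must be refutable. Without the continuity assumption, the same condition decides whether vacuity can be escaped.

A different set of priors for each quantity would be a poor model of ignorance, and Example 2 shows that in general one set cannot serve for all. Section 4 shows that one set does serve when the emission density is positive, continuous and vanishing at infinity in the ideal symbol. That set is described by one linear inequality between measures (Theorem 2). For additive errors it has a subset that is invariant under all isometries (Theorem 3). For instance, an observer who measures a real quantity with normal errors can be vacuous about every event $\{\mathrm X\le c\}$, have no preferred origin, and still learn every distribution of $\mathrm X$. For compactly supported distributions, the law of the measurements is learned at the parametric rate up to a logarithm (Theorem 4).

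## 2 Sets of Priors and Imperfect Observations

### 2.1 Ideal and Actual Symbols

The ideal alphabet $\mathcal X$ and the actual alphabet $\mathcal O$ are standard Borel spaces, and $\Theta$ is the set of all probability measures on $\mathcal X$. The mechanism is a jointly measurable *emission density* $\lambda(o\,|\,x)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal O$. For finite alphabets this is the emission matrix of [13]. Given $\theta\in\Theta$, the actual symbols are independent, with law $P_\theta$ and density

$$p_\theta(o):=\int\lambda(o\,|\,x)\,\theta(dx).$$

Replacing $\mu$ by an equivalent measure affects none of the notions below. In general arguments we therefore take $\mu$ to be a probability measure.

A dataset $\mathbf o=(o_1,\dots,o_N)$ has likelihood $L(\theta):=\prod_i p_\theta(o_i)$. The true distribution is denoted by $\theta_0$, and $P_0,p_0$ stand for $P_{\theta_0},p_{\theta_0}$. We put

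$$d(\theta,\kappa):=\int|p_\theta-p_\kappa|\,d\mu,\qquad B_\varepsilon:=\{\theta\in\Theta: d(\theta,\theta_0)\ge\varepsilon\}.$$

Since $L^1(\mu)$ is separable, every subset of $\Theta$ has a countable $d$-dense subset.

### 2.2 Ignorance and Learning

A *prior* is a probability measure $\Pi$ on $\Theta$. A *quantity* is a bounded, measurable, non-constant function $f$ on $\Theta$. The basic example is $f(\theta)=\theta(A)$, whose expectation is the probability that the next ideal symbol lies in $A$.

For a set of priors $\mathcal M$, the lower and upper expectations $\underline E(f)$ and $\overline E(f)$ are the infimum and supremum of $\int f\,d\Pi$ over $\mathcal M$. Their posterior versions, and the upper posterior probability $\overline P(\cdot\,|\,\mathbf o)$, are obtained by applying Bayes rule to each $\Pi\in\mathcal M$ with $0<\int L\,d\Pi<\infty$. If there is no such prior, they are vacuous.

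**Definition 1.** *Let $\mathcal M$ be a set of priors and $f$ a quantity.*

1. *$\mathcal M$ is* ignorant *about $f$ if $\underline E(f)=\inf f$ and $\overline E(f)=\sup f$.*
2. *$\mathcal M$* learns *$f$ at $\theta_0$ if $\underline E(f\,|\,\mathbf o)$ and $\overline E(f\,|\,\mathbf o)$ converge to $f(\theta_0)$ almost surely under $\theta_0$.*
3. *$\mathcal M$ is* stuck *at $\theta_0$ if $f(\theta_0)<\sup f$ and yet $\overline E(f\,|\,\mathbf o)=\sup f$ almost surely under $\theta_0$ for every $N$, or if the same holds for $-f$.*

**Definition 2.** *A quantity $f$ is* stable *at $\theta_0$ if $d(\theta_k,\theta_0)\to0$ implies $f(\theta_k)\to f(\theta_0)$.*

**Remark 1.** Stability is an identifiability requirement and does not involve priors. If it fails, then for some $\eta>0$ no test, at any sample size, separates $\theta_0$ uniformly from $\{|f-f(\theta_0)|\ge\eta\}$.

**Definition 3.** *The supremum of $f$ is* refutable *if there are a sequence $\theta_k\in\Theta$ and a measurable set $Z\subseteq\mathcal O$ such that*

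$$f(\theta_k)\to\sup f,\qquad p_{\theta_k}(o)\to0\ \text{ for all } o\in Z, \tag{1}$$

*and*

$$P_\theta(Z)>0\quad\text{whenever } f(\theta)<\sup f. \tag{2}$$

*The quantity $f$ is* refutable *if the suprema of both $f$ and $-f$ are refutable.*

**Remark 2.** If $f(\theta)=\int g\,d\theta$ with $g$ bounded, the $\theta_k$ may be taken to be point masses, so refutability can be read directly from $\lambda$. Indeed, concavity gives

$$\int\Big[\sup g-g(x)+\int_Z\min\{\lambda(o\,|\,x),1\}\,d\mu\Big]\theta_k(dx)\le \sup f-f(\theta_k)+\int_Z\min\{p_{\theta_k},1\}\,d\mu\to0 .$$

So the bracket tends to zero along some sequence $x_k$. It remains to pass to a subsequence and remove a null set from $Z$.

## 3 Learning with an Arbitrary Emission Density

We first show that every ignorant set of priors contains a sequence as in (1), and that only observations in $Z$ can remove vacuity. We then build a prior to which such sequences can be added without harm.

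### 3.1 The Observations that Can Remove Vacuity

**Lemma 1.** *Suppose that $\overline E(f)=\sup f$. Then there are $\theta_k$ and $Z$ satisfying (1) such that, for every $N$,*

$$\overline E(f\,|\,\mathbf o)=\sup f\quad\text{for $\mu^N$-almost every }\mathbf o\in(\mathcal O\setminus Z)^N .$$

*Proof.* Put $u:=\sup f-f$ and choose $\Pi_r\in\mathcal M$ with $\int u\,d\Pi_r\le2^{-r}$. The set $\mathcal K:=\{\varphi\in L^2(\mu):0\le\varphi\le1\}$ is compact and metrizable in the weak topology. Let $\Gamma_r$ be the law of $\min\{p_\theta,1\}\in\mathcal K$ under $\Pi_r$. Passing to a subsequence, we may assume that $\Gamma_r$ converges weakly to a probability measure $\Gamma$. Fix $\varphi_*$ in the support of $\Gamma$ and put $Z:=\{\varphi_*=0\}$.

The open set $G_k:=\{\varphi:\int_Z\varphi\,d\mu<2^{-k}\}$ contains $\varphi_*$, so $\liminf_r\Gamma_r(G_k)>0$. Also $\Pi_r(u>1/k)\to0$ as $r\to\infty$. Hence there is $\theta_k$ with

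$$u(\theta_k)\le1/k,\qquad\int_Z\min\{p_{\theta_k},1\}\,d\mu<2^{-k}.$$

This gives (1), after a null set is removed from $Z$.

Now fix $N$, and put $m_r(\mathbf o):=\int L\,d\Pi_r$ and $v_r(\mathbf o):=\int uL\,d\Pi_r$. We have $\int m_r\,d\mu^N=1$ and $\sum_r\int v_r\,d\mu^N<\infty$. So, almost everywhere, all the $m_r$ are finite and $v_r\to0$. The posterior expectation of $u$ under $\Pi_r$ is $v_r/m_r$. Therefore $\overline E(f\,|\,\mathbf o)=\sup f$ almost everywhere outside

$$H:=\{\mathbf o:m_r(\mathbf o)\to0\}.$$

Consider $\Phi(\varphi):=\int_H\prod_i\varphi(o_i)\,d\mu^N$. Approximating the indicator of $H$ in $L^1(\mu^N)$ by linear combinations of indicators of rectangles shows that $\Phi$ is a uniform limit of continuous functions on $\mathcal K$. Thus $\Phi$ is continuous, and

$$\int\Phi\,d\Gamma=\lim_r\int\Phi\,d\Gamma_r\le\lim_r\int_H\min\{m_r,1\}\,d\mu^N=0 .$$

It follows that $\Phi(\varphi_*)=0$, which means that $H\cap(\mathcal O\setminus Z)^N$ is null. □

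### 3.2 A Prior that Tolerates Extreme Hypotheses

For the converse we mix one prior with point masses at the $\theta_k$. There are two obstacles. Schwartz's consistency theorem [15] needs a Kullback–Leibler condition, which for mixtures is verified under assumptions on the kernel and on the tails of the truth [19], and we assume neither. Moreover, adding even one point mass to a consistent prior can destroy consistency [7].

We avoid both obstacles by comparing $\theta$ with a midpoint

$$\theta\oplus\kappa:=\tfrac12(\theta+\kappa).$$

This device comes from maximum likelihood in convex models [12]; see also [1]. Where both densities are finite, define

$$\psi_{\theta,\kappa}:=\frac{p_\kappa-p_\theta}{p_\kappa+p_\theta}\in[-1,1],\qquad 0/0:=0 .$$

**Lemma 2.** *For $\theta,\kappa\in\Theta$,*

$$p_\theta=(1-\psi_{\theta,\kappa})\,p_{\theta\oplus\kappa}\le e^{-\psi_{\theta,\kappa}}\,p_{\theta\oplus\kappa},\qquad \int\psi_{\theta,\kappa}\,dP_\kappa\ge\tfrac14d(\theta,\kappa)^2 .$$

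*Proof.* The first statement is immediate. Writing $p_\kappa=\frac12(p_\kappa+p_\theta)+\frac12(p_\kappa-p_\theta)$ shows that the integral equals $\frac12\int(p_\kappa-p_\theta)^2/(p_\kappa+p_\theta)\,d\mu$. The Cauchy–Schwarz inequality gives the bound. □

Let $\kappa_1,\kappa_2,\dots$ be any $d$-dense sequence in $\Theta$, and put $\kappa_0:=\sum_{j\ge1}2^{-j}\kappa_j$. The set $\mathcal O_0:=\{0<p_{\kappa_0}<\infty\}$ has probability one under each $P_{\kappa_j}$, hence under each $P_\theta$. Until the end of the proof of Theorem 1 we consider only observations in $\mathcal O_0$.

For $J\ge0$, let $S_J$ be the convex hull of $\kappa_0,\dots,\kappa_J$. Let $U_J$ be the prior on $S_J$ obtained from uniformly distributed weights. Define

$$\Pi_*:=\sum_{J\ge0}w_J\,\frac{U_J+\delta_{\kappa_J}}2,\qquad w_J:=w_0e^{-J^3}, \tag{3}$$

where $w_0$ normalizes the sum, and write $m:=\int L\,d\Pi_*$. Since $p_\theta\le2^Jp_{\kappa_0}$ on $S_J$, we have $0<w_0L(\kappa_0)\le m<\infty$.

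One observation will later be spent on refutation. We therefore bound the larger function

$$L^*(\theta):=\max_{l\le N}\ \big(p_\theta+p_{\kappa_0}\big)(o_l)\prod_{i\ne l}p_\theta(o_i)\ \ge\ L(\theta).$$

**Lemma 3.** *For every $\theta_0\in\Theta$ and $0<\varepsilon\le1$, almost surely*

$$\Sigma_N:=\frac1m\sum_{J\ge0}w_J\sup_{\theta\in S_J\cap B_\varepsilon}L^*(\theta)\longrightarrow0,$$

*where an empty supremum is zero. In particular $\Pi_*(B_\varepsilon\,|\,\mathbf o)\to0$.*

*Proof.* On $S_J$, the likelihood is a homogeneous polynomial of degree $N$ in the weights $t_0,\dots,t_J$, with nonnegative coefficients. A monomial $\prod_j t_j^{a_j}$ is at most $\prod_j a_j!/N!$, and its mean under uniform weights is $J!\prod_j a_j!/(N+J)!$. The ratio of these two numbers is $\binom{N+J}{J}\le(N+1)^J$. Hence

$$w_J\max_{S_J}L\le2(N+1)^J\,m. \tag{4}$$

Choose $r\ge1$ and $\gamma\in(0,1)$ such that $\kappa:=(1-\gamma)\kappa_r+\gamma\kappa_0$ satisfies $d(\kappa,\theta_0)\le\varepsilon^2/100$. For $\theta\in B_\varepsilon$, Lemma 2 gives

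$$\int\psi_{\theta,\kappa}\,dP_0\ge\tfrac14(0.99\,\varepsilon)^2-\varepsilon^2/100\ge\varepsilon^2/5 .$$

Let $J_N:=\lfloor\sqrt N\rfloor$, with $N$ so large that $J_N\ge r$. For $\theta\in S_{J_N}$ and $a\in[-1,1]$, the sets

$$\{\psi_{\theta,\kappa}>a\}=\{(1-a)p_\kappa-(1+a)p_\theta>0\}$$

are positivity sets of functions in a vector space of dimension at most $J_N+1$. They therefore form a class of Vapnik–Chervonenkis dimension at most $J_N+1$. By the Vapnik–Chervonenkis inequality [4, Chapters 12–13], the probability that one of them has empirical frequency more than $\eta$ away from its probability is at most

$$8(N+1)^{J_N+1}e^{-N\eta^2/32}.$$

This is summable in $N$ for every $\eta>0$. Integrating over $a$, we find that almost surely, for all large $N$,

$$\sum_i\psi_{\theta,\kappa}(o_i)\ge N\varepsilon^2/6\quad\text{for all }\theta\in S_{J_N}\cap B_\varepsilon .$$

Since $p_\theta+p_{\kappa_0}\le(2/\gamma)\,p_{\theta\oplus\kappa}$, Lemma 2 gives for these $\theta$

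$$L^*(\theta)\le(2e/\gamma)\,e^{-N\varepsilon^2/6}\,L(\theta\oplus\kappa).$$

If $\theta\in S_J$, then $\theta\oplus\kappa\in S_{J'}$ with $J':=\max\{J,r\}$, and $w_J\le e^{r^3}w_{J'}$. By (4), the terms with $J\le J_N$ contribute to $\Sigma_N$ at most a constant times

$$(J_N+1)(N+1)^{J_N}e^{-N\varepsilon^2/6},$$

which tends to zero.

For $J>J_N$ we have $J^3>JN$, and $L^*\le2\cdot2^{JN}L(\kappa_0)$ on $S_J$. These terms contribute at most $2\sum_{J>J_N}(2/e)^{JN}$, which also tends to zero. □

### 3.3 The Exact Condition

**Theorem 1.** *For any emission density and any quantity $f$, the following statements are equivalent.*

1. *Some set of priors is ignorant about $f$ and is stuck at no $\theta_0$.*
2. *The quantity $f$ is refutable.*
3. *Some countable set of priors is ignorant about $f$, is stuck at no $\theta_0$, and learns $f$ at every $\theta_0$ at which $f$ is stable.*

*In particular, if $f$ is stable everywhere, a set of priors that is ignorant about $f$ and learns it everywhere exists if and only if $f$ is refutable.*

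*Proof.* Statement 3 clearly implies Statement 1.

Assume Statement 1 and take $\theta_k$ and $Z$ from Lemma 1. If $f(\theta)<\sup f$ and $P_\theta(Z)=0$, the lemma shows that the set is stuck at $\theta$. So (2) holds. The same argument for $-f$ gives Statement 2.

Assume Statement 2, with $(\theta_k^+,Z^+)$ for $f$ and $(\theta_k^-,Z^-)$ for $-f$. Let $c:=(\inf f+\sup f)/2$. Pass to subsequences such that $f(\theta_k^-)\le c\le f(\theta_k^+)$ and

$$\mu\{o\in Z^\pm:p_{\theta_k^\pm}(o)>e^{-k^4}\}\le2^{-k}.$$

By the Borel–Cantelli lemma, after removing null sets from $Z^\pm$,

$$p_{\theta_k^\pm}(o)\le e^{-k^4}\quad\text{for each }o\in Z^\pm\text{ and all large }k. \tag{5}$$

Put $\kappa_{3k}:=\theta_k^+$ and $\kappa_{3k-1}:=\theta_k^-$. Let the remaining $\kappa_j$ enumerate a dense subset of $\{f<\sup f\}$ together with a dense subset of $\{f>\inf f\}$. The whole sequence is dense in $\Theta$. With $\Pi_*$ as in (3), let $\mathcal M$ consist of the priors

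$$\Pi_k^\pm:=\Big(1-\frac1k\Big)\delta_{\theta_k^\pm}+\frac1k\,\Pi_*,\qquad k\ge1 .$$

This set is ignorant about $f$. The posterior expectation of $f$ under $\Pi_k^\pm$ is

$$a_k^\pm f(\theta_k^\pm)+(1-a_k^\pm)\,E_{\Pi_*}(f\,|\,\mathbf o),\qquad\text{where } 0\le a_k^\pm<1,\quad a_k^\pm\le kL(\theta_k^\pm)/m. \tag{6}$$

*The set learns.* Let $f$ be stable at $\theta_0$. By Lemma 3, $E_{\Pi_*}(f\,|\,\mathbf o)\to f(\theta_0)$ almost surely. Given $\eta>0$, choose $\varepsilon\le1$ such that $|f-f(\theta_0)|\le\eta$ outside $B_\varepsilon$. By (6) and symmetry, it suffices to prove that $a_k^+\to0$ uniformly over

$$K:=\{k:|f(\theta_k^+)-f(\theta_0)|>\eta\}.$$

For $k\in K$ we have $\theta_k^+\in S_{3k}\cap B_\varepsilon$.

If $f(\theta_0)=\sup f$, then $K$ is finite and $a_k^+\le(k/w_{3k})\,\Sigma_N\to0$.

Otherwise, by (2), almost surely some observation $o_l$ falls in $Z^+$. Since $w_{3k}=w_0e^{-27k^3}$, (5) shows that

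$$C:=\sup_k\frac{k\,p_{\theta_k^+}(o_l)}{w_{3k}\,p_{\kappa_0}(o_l)}<\infty .$$

For $N\ge l$ we then have $kL(\theta_k^+)\le Cw_{3k}L^*(\theta_k^+)$. Hence $\sup_{k\in K}a_k^+\le C\,\Sigma_N\to0$.

*The set is never stuck.* Let $f(\theta_0)<\sup f$ and take $N=1$. By density, $P_0$-almost every $o$ has $p_{\kappa_j}(o)>0$ for some $j$ with $f(\kappa_j)<\sup f$. Since $\Pi_*$ has an atom at $\kappa_j$, this gives $E_{\Pi_*}(f\,|\,o)<\sup f$. With positive probability we also have $o\in Z^+$. Then $a_k^+\to0$ as $k\to\infty$ by (5), so $\sup_ka_k^+<1$. As $f(\theta_k^-)\le c$, formula (6) yields $\overline E(f\,|\,o)<\sup f$. The argument for $-f$ is symmetric.

The last assertion of the theorem follows because a set that learns $f$ everywhere is never stuck. □

**Corollary 1.** *Suppose that $\lambda>0$ everywhere and that the supremum of $f$ is not refutable. Then every set of priors with $\overline E(f)=\sup f$ has $\overline E(f\,|\,\mathbf o)=\sup f$ for almost every dataset of every length.*

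*Proof.* Here (2) is equivalent to $\mu(Z)>0$. So the set $Z$ of Lemma 1 is null. □

If $\mathcal X$ is finite and $\lambda>0$, then $p_\theta(o)\ge\min_x\lambda(o\,|\,x)>0$ and nothing is refutable. Up to null datasets, this recovers the vacuity results for positive emissions in [13, 14]. For finite emission matrices with zeros we obtain the following classification.

**Corollary 2.** *Let both alphabets be finite, with at least two ideal symbols, and let the columns $\lambda(\cdot\,|\,x)$ be linearly independent. A set of priors that is ignorant about all the chances $\theta(\{x\})$ and learns them everywhere exists if and only if no column has its support contained in the support of another column.*

*Proof.* If $\theta_k(\{x\})\to1$, a set $Z$ satisfying (1) misses the support of column $x$. By (2), it must meet the support of every other column. Theorem 1 thus gives necessity.

Conversely, let $e_x\in\Theta$ be concentrated at $x$, and use the priors $(1-1/k)\delta_{e_x}+\Pi_*/k$ for all $x$ and $k$. Linear independence makes the chances stable, so $\Pi_*$ learns them. If $\theta_0\ne e_x$, the condition on supports ensures that $L(e_x)=0$ eventually, almost surely. If $\theta_0=e_x$, the point mass is at the truth. □

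### 3.4 Examples

**Example 1.** Arrange three symbols on a circle, and let each be read as its successor with probability $\varepsilon\in(0,1)$ and correctly otherwise. Each row of the emission matrix has two nonzero elements. By [13, Theorem 1], the lower predictive probability of every symbol under the IDM is zero for every dataset. Yet the determinant is $(1-\varepsilon)^3+\varepsilon^3>0$, and the supports are $\{1,2\},\{2,3\},\{3,1\}$. By Corollary 2, another set of priors is vacuous about the next ideal symbol and learns all three chances.

**Example 2.** Refutable quantities cannot always be treated together. Let the ideal symbols be pairs $(j,k)$ of positive integers, and let the actual symbols be $i^+$ and $i^-$ for $i\ge1$. Put

$$\lambda(i^+\,|\,j,k):=\tfrac14\big(2^{-i}+\mathbf 1_{i=j}\big),\qquad
\lambda(i^-\,|\,j,k):=c_{jk}\,2^{-i}\big(\mathbf 1_{i\ne j}+k^{-1}\mathbf 1_{i=j}\big),$$

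where $c_{jk}\in[\frac12,1]$ makes the total mass one. Let $f_j(\theta)$ be the chance that the first coordinate is $j$. It equals $4p_\theta(j^+)-2^{-j}$, so it is stable. Its supremum is refuted by $j^-$ and its infimum by $(j+1)^-$, in both cases by letting $k\to\infty$.

Suppose that $\mathcal M$ is ignorant about all the $f_j$. Given a dataset, choose $j\ne1$ such that $j^-$ does not occur in it. Then $b f_j^N\le L\le1$ for some $b>0$, so priors with $E(f_j)\to1$ have $E(f_j\,|\,\mathbf o)\to1$. Hence $\underline E(f_1\,|\,\mathbf o)=0$ for every dataset.

### 3.5 Discussion

An ignorant set of priors contains observers whose confidence in an extreme value is arbitrarily high. A finite likelihood ratio cannot move all of them. It is enough, however, for the likelihood ratio to diverge along a sequence of hypotheses, because confidence can be made to grow more slowly than that ratio. Zeros of the emission matrix are one source of such divergence. Another is the existence of ideal symbols ever further from what was observed, and this source is available even when every mistake is possible.

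## 4 A Maximally Ignorant Set of Priors

### 4.1 The Case of a Local Mechanism

Let $\mathcal X$ be a locally compact, second countable Hausdorff space, and give $\Theta$ the topology of weak convergence.

**Definition 4.** *The mechanism is* local *if, for every $o$, the function $\lambda(o\,|\,\cdot)$ is continuous, not identically zero, and vanishes at infinity. A* gauge *is a continuous function $h:\mathcal X\to(0,1]$, vanishing at infinity, such that for $\mu$-almost every $o$ there is a positive integer $M$ with*

$$\lambda(o\,|\,x)\le M\,h(x)^{1/M}\quad\text{for all }x. \tag{7}$$

Locality is an assumption of the kind used by Kiefer and Wolfowitz [9]. We write $h(\theta):=\int h\,d\theta$.

**Lemma 4.** *Every local mechanism has a gauge.*

*Proof.* Choose compact sets $K_k$ increasing to $\mathcal X$ with

$$\mu\{o:\sup_{x\notin K_k}\lambda(o\,|\,x)>2^{-k}\}\le2^{-k}.$$

Put $h:=\sum_{k\ge1}2^{-k}\chi_k$, where $\chi_k:\mathcal X\to[0,1]$ is continuous, has compact support, and equals one on $K_{k+1}$. For almost every $o$ and all large $k$, we have $\lambda(o\,|\,\cdot)\le2^{-k}\le h$ on $K_{k+1}\setminus K_k$. On the remaining compact set, $\lambda(o\,|\,\cdot)/h$ is bounded. □

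Fix a gauge $h$ and a prior $D$ that gives positive mass to every nonempty open subset of $\Theta$. Let $Q(\theta,\cdot)$ be the law of $\theta\oplus\kappa$ when $\kappa$ has law $D$.

**Definition 5.** *The set $\mathcal M(h,D)$ consists of all priors $\Pi$ with $\Pi\ge\frac12(h\Pi)Q$. Explicitly, for every measurable $F\ge0$,*

$$\int F\,d\Pi\ \ge\ \frac12\iint h(\theta)\,F(\theta\oplus\kappa)\,\Pi(d\theta)\,D(d\kappa). \tag{8}$$

This set is convex. An observer in it who entertains $\theta$ must also entertain compromises between $\theta$ and other hypotheses. The obligation fades as $\theta$ moves to infinity. Inequality (8) is modelled on the fixed-point equation of the Dirichlet process [5, 16], in which a random measure keeps its law when mixed with a fresh random atom.

**Theorem 2.** *Assume that the mechanism is local, and let $\mathcal M=\mathcal M(h,D)$. The following results hold.*

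1. *If $f(\theta_k)\to\sup f$ and $\theta_k(K)\to0$ for every compact $K$, then $\overline E(f)=\sup f$. In particular, $\mathcal M$ is ignorant about $\theta(A)$ if neither $A$ nor its complement is relatively compact.*

2. *Let $\theta_0\in\Theta$ and $0<\varepsilon\le1$. Almost surely, for all large $N$,*
$$\overline P(B_\varepsilon\,|\,\mathbf o')\le e^{-N\varepsilon^2/7}$$
*for every dataset $\mathbf o'$ that differs from the observed one in at most $\varepsilon^2N/100$ places. In particular, $\mathcal M$ learns every quantity at every point where it is stable.*

3. *If $\theta\mapsto P_\theta$ is one-to-one, then $\mathcal M$ learns every quantity at every point where it is weakly continuous.*

4. *If $\lambda>0$ everywhere, then $\mathcal M$ is ignorant about every refutable quantity. Thus, if any set of priors is ignorant about a quantity and is never stuck, then $\mathcal M$ is ignorant about that quantity too.*

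*Proof.* 1. For $\theta\in\Theta$ put

$$\Pi'_\theta:=\sum_{j\ge1}2^{-j}Q^j(\theta,\cdot),\qquad \Pi_\theta:=(1-h(\theta))\,\delta_\theta+h(\theta)\,\Pi'_\theta .$$

Since $h\le1$,

$$\tfrac12(h\Pi_\theta)Q\le\tfrac12h(\theta)\big(Q(\theta,\cdot)+\Pi'_\theta Q\big)=h(\theta)\,\Pi'_\theta\le\Pi_\theta .$$

So $\Pi_\theta\in\mathcal M$. Under the hypothesis, $h(\theta_k)\to0$, and therefore $\int f\,d\Pi_{\theta_k}\to\sup f$. For $f(\theta)=\theta(A)$, use point masses escaping to infinity in $A$ and in its complement.

2\. The likelihood of any dataset is bounded, and it is positive on a nonempty open subset of $\Theta$. By (8), every prior in $\mathcal M$ has a posterior. Let $B,W\subseteq\Theta$ be measurable with $D(W)>0$. Integrating over $B\times W$ and using (8) gives the implication

$$L(\theta)\le\beta\,h(\theta)\,L(\theta\oplus\kappa)\ \text{ for all }\theta\in B,\ \kappa\in W\quad\Longrightarrow\quad\overline P(B\,|\,\mathbf o)\le\frac{2\beta}{D(W)} . \tag{9}$$

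Put $\eta:=\varepsilon^2/100$. Let $W$ be the open ball of radius $1/M$ around $\theta_0$ in a metric for weak convergence. Let $A$ be the set of those $o$ that satisfy (7), $p_0(o)\ge1/M$, and $p_\kappa(o)\ge(1-\eta)p_0(o)$ for all $\kappa\in W$. By continuity, these conditions can be checked on countable dense sets of $x$ and $\kappa$, so $A$ is measurable. As $M$ grows, $A$ increases to a set of $P_0$-probability one. Fix $M$ with $P_0(A)\ge1-\eta$.

For $\theta\in\Theta$ and $\kappa\in W$ we have three bounds:

$$p_\theta(o)\le p_{\theta\oplus\kappa}(o)\cdot
\begin{cases}
2 & \text{for all } o,\\
(1-\eta)^{-1}e^{-\psi_{\theta,\theta_0}(o)} & \text{for } o\in A,\\
4M^2\,h(\theta)^{1/M} & \text{for } o\in A.
\end{cases} \tag{10}$$

The second follows from Lemma 2 and $p_{\theta\oplus\kappa}\ge(1-\eta)p_{\theta\oplus\theta_0}$. The third follows from (7), Jensen's inequality and $p_{\theta\oplus\kappa}\ge1/(4M)$.

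The sub-probability measures on $\mathcal X$ form a compact metrizable space under vague convergence. When $p_0(o)>0$, the function $\theta\mapsto\psi_{\theta,\theta_0}(o)$ is continuous on this space. The strong law of large numbers holds uniformly for uniformly bounded functions that are continuous in a compact metric parameter [6, Chapter 16]. With Lemma 2, it shows that almost surely, for large $N$,

$$\sum_i\psi_{\theta,\theta_0}(o_i)\ge N(\varepsilon^2/4-\eta)\quad\text{for all }\theta\in B_\varepsilon .$$

Call an index $i$ bad if $o_i\notin A$ or $o'_i\ne o_i$. Almost surely, for large $N$, there are at most $3\eta N$ bad indices. Apply the first bound of (10) to them, the third to $M$ of the other indices, and the second to all the rest. For the likelihood of $\mathbf o'$ and $\theta\in B_\varepsilon$, this gives the hypothesis of (9) with

$$\beta=2^{3\eta N}(4M^2)^M(1-\eta)^{-N}e^{-N(\varepsilon^2/4-4\eta)+M}\le(4eM^2)^Me^{-N(\varepsilon^2/4-9\eta)} .$$

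Since $1/4-9/100>1/7$, the statement follows.

3\. Suppose that $d(\theta_k,\theta_0)\to0$, and let $\theta'$ be a vague limit of a subsequence. Along it, $p_{\theta_k}\to p_{\theta'}$ pointwise, so $p_{\theta'}=p_0$ almost everywhere. Then $\theta'$ has mass one and equals $\theta_0$. Hence $\theta_k\to\theta_0$ weakly, and weak continuity implies stability.

4\. If the supremum of $f$ is refutable, then $p_{\theta_k}(o)\to0$ for at least one $o$. The function $\lambda(o\,|\,\cdot)$ is bounded away from zero on each compact $K$, so $\theta_k(K)\to0$. Apply Statement 1, and do the same for $-f$. The last sentence follows from Theorem 1. □

**Example 3.** Let $\mathcal X=\mathcal O=\mathbb Z$, and let $\lambda(o\,|\,x)$ be proportional to $\varepsilon^{|o-x|}$, with $0<\varepsilon<1$. This emission matrix has no zero element. The error law has a positive Fourier transform, so $\theta$ is identifiable. The set $\mathcal M(h,D)$ is vacuous about every infinite event with infinite complement, and it learns the chance of every event under every $\theta_0$. By Corollary 1, a set of priors that gives upper probability one to a finite event does so forever.

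### 4.2 The Case of Additive Errors

Let $\mathcal X=\mathcal O=\mathbb R^n$ and $\lambda(o\,|\,x)=q(o-x)$. We make the following choices, which do not depend on the error density $q$. Put $h(x):=(1+|x|)^{-n-1}$. Under $D$, the measure $\kappa$ has $k$ atoms with probability $2^{-k}$, $k\ge1$, and uniformly distributed weights. Its atoms are $V+Y_1,\dots,V+Y_k$, where the $Y_j$ are standard normal and $V$ has density proportional to $h$. Given $k$, the weights, $V$ and the $Y_j$ are independent. This prior gives positive mass to every nonempty open set.

**Theorem 3.** *With these choices, $\mathcal M(h,D)$ has a nonempty subset $\mathcal M^{\mathrm{iso}}$ with the following properties.*

1. *It is invariant under all isometries of $\mathbb R^n$.*
2. *It is ignorant about $\theta(A)$ whenever $A$ and its complement both contain arbitrarily large balls.*
3. *Suppose that $q$ is continuous, that $q(u)=O(|u|^{-a})$ at infinity for some $a>0$, and that its characteristic function is nonzero on a dense set. Then both sets of priors learn $\theta(A)$ at every $\theta_0$ with $\theta_0(\partial A)=0$.*

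*Proof.* Define a transition kernel $R$ on $\Theta$ as follows. From $\theta$, draw independently $\mathrm X$ with law $\theta$ and $\kappa$ with law $D$. Translate $\kappa$ by $\mathrm X$, and move to the midpoint of $\theta$ and the translated measure. With $e_b\in\Theta$ concentrated at $b$, put

$$\Pi^b:=\sum_{j\ge0}2^{-j-1}R^j(e_b,\cdot),\qquad\mathcal M^{\mathrm{iso}}:=\{\Pi^b:b\in\mathbb R^n\}.$$

We have $h(z-x)\ge h(z)h(x)$. So the density of $\mathrm X+V$ is at least $h(\theta)$ times that of $V$, and $R(\theta,\cdot)\ge h(\theta)Q(\theta,\cdot)$. Consequently

$$\Pi^b\ge\tfrac12\Pi^bR\ge\tfrac12(h\Pi^b)Q,$$

and $\Pi^b\in\mathcal M(h,D)$.

1. The prior $D$ is invariant under orthogonal maps, so $R$ commutes with isometries. An isometry $T$ therefore maps $\Pi^b$ to $\Pi^{Tb}$.

2. Under $\Pi^b$, the next ideal symbol has the law of $b+Y$, for a random vector $Y$ whose law does not depend on $b$. Let $b$ run through the centres of larger and larger balls in $A$, and then in its complement.

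3. The mechanism is local, $h$ is a gauge, and $\theta\mapsto P_\theta$ is one-to-one by Fourier uniqueness. Apply Statement 3 of Theorem 2. Learning passes to nonempty subsets, because every prior in $\mathcal M(h,D)$ has a posterior. □

### 4.3 The Speed of Learning with Normal Errors

Ghosal and van der Vaart [8] obtained nearly parametric rates for normal mixtures with a single Dirichlet prior. Combining their approximation method with (9) gives such a rate for the whole maximally ignorant set.

**Theorem 4.** *Let $n=1$, let $q$ be the standard normal density, and let $h,D$ be as in Section 4.2. If $\theta_0$ has compact support, there is a constant $C$ such that, for $\mathcal M(h,D)$,*

$$\overline P\big(d(\theta,\theta_0)\ge C\log N/\sqrt N\ \big|\ \mathbf o\big)\to0\quad\text{almost surely.}$$

*Proof.* Let $\theta_0$ be supported in $[-a,a]$, and put $\varepsilon:=C\log N/\sqrt N$. Throughout, $N$ is large, and the constants implied by $O(\cdot)$ do not depend on $C$. By the Borel–Cantelli lemma, all $N$ observations eventually lie in

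$$I:=\{o:|o|\le a+\sqrt{6\log N}\}.$$

On $I$ we have $o^2\le7\log N$ and $p_0\ge N^{-4}$.

Fourier inversion gives $|p_\theta^{(k)}|\le\sqrt{k!}$ for all $\theta$ and $k$. Take $k:=\lceil60\log N\rceil$. On $I$, every $p_\theta$ differs from its Taylor polynomial of degree $k-1$ at zero by at most $(7e\log N/k)^{k/2}\le N^{-6}$. This has two consequences.

First, the Taylor polynomials lie in the unit ball of a $k$-dimensional space with the supremum norm on $I$. That ball is covered by $(3N^6)^k$ balls of radius $N^{-6}$. So there is a set $\mathcal N\subseteq B_\varepsilon$ of size $e^{O(\log^2N)}$ such that each $\theta\in B_\varepsilon$ has some $\theta'\in\mathcal N$ with $|p_\theta-p_{\theta'}|\le N^{-5}$ on $I$. Then, on $I$,

$$|\psi_{\theta,\theta_0}-\psi_{\theta',\theta_0}|\le2|p_\theta-p_{\theta'}|/p_0\le2/N .$$

Second, by Carathéodory's theorem, some distribution on $k+1$ points of $[-a,a]$ has the same Taylor polynomial as $\theta_0$. Under $D$, the probability of having $k+1$ atoms, each within $N^{-7}$ of the corresponding point, with weights within $\ell^1$-distance $2N^{-7}$ of the corresponding weights, is at least $e^{-O(\log^2N)}$. Hence

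$$W:=\{\kappa:|p_\kappa-p_0|\le N^{-5}\text{ on }I\}$$

satisfies $D(W)\ge e^{-O(\log^2N)}$. For $\kappa\in W$ we have $p_\kappa\ge(1-1/N)p_0$ on $I$.

Put

$$T_N:=\sum_{\theta'\in\mathcal N}\prod_{i=2}^N\big(1-\psi_{\theta',\theta_0}(o_i)+2/N\big).$$

By Lemma 2, its expectation is at most $|\mathcal N|\,e^{2-(N-1)\varepsilon^2/4}$. By Markov's inequality and the Borel–Cantelli lemma, $T_N$ is eventually at most $N^2$ times this bound.

For the first observation we use $p_\theta(o_1)\le h(\theta)\sup_x\big(q(o_1-x)/h(x)\big)$. For the others we use the identity in Lemma 2. This gives

$$L(\theta)\le C_1T_N\,h(\theta)\,L(\theta\oplus\kappa)\quad\text{for all }\theta\in B_\varepsilon,\ \kappa\in W,$$

where $C_1$ depends only on $o_1$ and $\theta_0$. By (9),

$$\overline P(B_\varepsilon\,|\,\mathbf o)\le C_1\exp\big(O(\log^2N)-(N-1)\varepsilon^2/4\big),$$

which tends to zero if $C$ is large enough. □

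## 5 Conclusions

For a known mechanism with an emission density, a bounded quantity that is stable everywhere can be learned from prior ignorance exactly when it is refutable. The vacuity found in [13] is the case in which nothing is refutable. For positive local mechanisms, one set of priors is ignorant about all refutable quantities and learns all stable ones. Its large-sample inferences also change little when a small fraction of the data is affected by unmodelled errors.

The ignorance attained has a definite limit. With a positive local mechanism, an event contained in a compact set keeps upper probability one, for almost every dataset, if it has upper probability one a priori. Two questions remain.

1. Example 2 shows that infinitely many refutable quantities can be incompatible when the mechanism is not local. Which families of quantities can be treated together in general?

2. Lemma 1 holds for any dominated model, but our constructions use midpoints and hence convexity. Is refutability still sufficient when the mechanism has unknown parameters shared by all the observations?
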